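# THE SIMPLEX ALGORITHM WITH GREATEST IMPROVEMENT OVER FACES OF LARGE DIMENSION

Claude

*Autonomous unpublished manuscript*

**Abstract.** Jeroslow showed that looking a fixed number of pivots ahead does not make the greatest improvement rule polynomial. We study the rule which moves, in one step, to the best point of all $k$-dimensional faces through the current vertex of a simple $d$-polytope with $n$ facets. Its worst-case number of steps is polynomial in $d$ and $n$ if and only if $d-k$ is bounded. For fixed $\varepsilon>0$ and $k\le(1-\varepsilon)d$, it can take $2^{\Omega(d)}$ steps with $n=O(d)$. So can Jeroslow's own rule when it looks up to $cd$ pivots ahead, for a small constant $c>0$.

## 0. Introduction

After Klee and Minty [12] had shown that Dantzig's pivot rule can be exponential, Jeroslow [9] proved that the rule of greatest improvement can need on the order of $n^{\lfloor d/2\rfloor}$ pivots on a $d$-polytope with $n$ facets. He extended this, for fixed $k$, to the rule $J_k$ which finds the best sequence of $k$ pivots and performs the first of them. He closed by suggesting that every purely local algorithm has the same weakness.

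This raises a quantitative question. How much of the polytope must a greedy algorithm search at each step before its number of steps becomes polynomial? The polygons in [9] need on the order of $k$ edges for each doubling of the path, so the bound obtained there is $2^{\Omega(n/k)}$. It allows $J_k$ to be subexponential as soon as $k$ grows, and it says nothing when $k$ is proportional to $n$.

We answer the question for a rule that searches much more than $J_k$ does. The rule $F_k$ examines all $k$-dimensional faces through the current vertex and moves to the best vertex in any of them. In terms of the tableau, it tries every set of $k$ nonbasic variables, solves each restricted program to optimality, and keeps the best result. All of this counts as one step. Thus $F_1$ is the greatest improvement rule, and $F_2$ is a double pivot method (cf. [15]) with the best choice of entering pair. Every vertex within $k$ pivots lies in one of the faces searched.

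A $k$-face is the intersection of $d-k$ facets and is never used twice, so $F_k$ takes at most $\binom n{d-k}$ steps. Theorem 1 gives the lower bound

$$\left\lfloor n/(Cd^4)\right\rfloor^{\lfloor (d-k+1)/2\rfloor}$$

for all $1\le k<d$, with $C$ an absolute constant. For $k=1$ and fixed $d$ this is Jeroslow's order of magnitude. In general it shows that the exponent is governed by the codimension of the faces searched. Theorem 4 gives exponential bounds with only $O(d)$ facets. It applies to $F_k$ for $k\le(1-\varepsilon)d$ with $\varepsilon$ fixed, and to $J_k$ for $k\le cd$.

Among later results, Amenta and Ziegler [1] unified the classical constructions, and [3, 4, 5] give lower bounds for families of rules that compare single pivots. The recent disproof of the polynomial Hirsch conjecture (see the account in [2]) gives a superpolynomial bound for every rule that follows edges. Arguments from the lengths of shortest paths cannot give exponential bounds, however, since monotone paths of quasi-polynomial length always exist [10]. We know of no earlier exponential bound for either rule with $k$ proportional to $n$.

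Several ingredients are borrowed. Section 1 uses deformed products [1, 12], Jeroslow's short edges, the lifting of Voronoi diagrams to a paraboloid [6], and Cauchy matrices. Section 2 uses Spielman's codes [14] and expresses local checks by inequalities, as in linear programming decoding [7]. Long paths without short cuts are familiar in the combinatorial cube [8, 11]. Our task is to obtain them from a linear criterion and few facets. The main new device is Lemma 2, which raises $d$ and $k$ together without shortening the path.

Our results concern greedy rules, and do not establish Jeroslow's suggestion for arbitrary local algorithms. As in [9], the size of a problem is measured by $d$ and $n$.

## 1. The main construction

Let a polytope $P\subseteq\mathbf R^d$ be given by a system of inequalities, and let $\phi$ be a linear criterion to be maximized. A vertex $v$ is *nondegenerate* if exactly $d$ inequalities are tight there. A point $x\in P$ *retains* such an inequality if it is also tight at $x$, and otherwise *releases* it. Let $S_k(v)$ be the set of points of $P$ which release at most $k$ of them. This is the union of the $k$-faces through $v$.

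A *$k$-run of length $T$* is a sequence of distinct nondegenerate vertices $v_0,\dots,v_T$ such that $v_{t+1}$ is the only maximizer of $\phi$ on $S_k(v_t)$. Let $G_k(d,n)$ be the greatest length of a $k$-run in dimension $d$ with at most $n$ inequalities.

We may always take $P$ to be simple. Indeed, perturb the right-hand sides slightly and generically. Each $v_t$ survives with the same tight inequalities. By compactness, all maximizers on the new $S_k(v_t)$ are close to $v_{t+1}$. They form a union of faces, and the perturbed $v_{t+1}$ is the only vertex nearby. So the run survives.

Passing to $P\times[0,1]$, with criterion $\phi(x)+x_{d+1}$ and vertices $(v_t,1)$, also gives

$$G_k(d+1,n+2)\ge G_k(d,n).\tag{1}$$

**Theorem 1.** *There is an absolute constant $C$ such that, for $1\le k<d<n$,*

$$\left\lfloor \frac n{Cd^4}\right\rfloor^{\lfloor (d-k+1)/2\rfloor}\le G_k(d,n)\le\binom n{d-k}.$$

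*Consequently, if $k=k(d)$, the number of steps of $F_k$ on simple polytopes is bounded by a polynomial in $d$ and $n$ if and only if $d-k(d)$ is bounded.*

The proof rests on two lemmas. Let $v_0,\dots,v_T$ be a $k$-run in $Q\subseteq\mathbf R^D$. We say that linear maps $H_1,\dots,H_s$ *guard* the run if the following holds for all $t<T$ and all $r\ge1$:

> If $x\in Q$ releases at most $k+r$ of the inequalities tight at $v_t$, and $H_\nu x=H_\nu v_t$ for $r$ different indices $\nu$, then $\phi(x)<\phi(v_{t+1})$.

**Lemma 2.** *Suppose that $Q\subseteq\mathbf R^D$ has $n$ inequalities and a $k$-run of length $T$. Suppose that the run is guarded by $H_1,\dots,H_s:\mathbf R^D\to\mathbf R^e$, each taking at most $R$ values on it. Then*

$$G_{k+s}\bigl(D+s,\ n+s((2e+1)R+1)\bigr)\ge T.$$

**Lemma 3.** *Let $K,q\ge1$, $s\ge0$ and $d=2K+s$. There is a polytope in $\mathbf R^{2K}$ with $O(Kq)$ inequalities and a $1$-run of length at least $q^K$. The run is guarded by $s$ linear functionals, each taking $O(d^3q)$ values on it.*

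**Proof of Theorem 1 (assuming the lemmas).** Each step of $F_k$ increases $\phi$ and ends at an optimum of a face given by $d-k$ inequalities. This proves the upper bound, however ties are broken.

If $d-k=2K-1$, apply the lemmas with $s=k-1$. They give a $k$-run of length at least $q^K$ in dimension $d$ with $O(d^4q)$ inequalities. If $d-k$ is even, use dimension $d-1$ and (1).

Finally, for $n=\lceil Cd^5\rceil$ the lower bound is at least $d^{\lfloor(d-k+1)/2\rfloor}$. This is not polynomial when $d-k$ is unbounded. ∎

**Proof of Lemma 2.** Let $\eta>0$. For each value of $H_\nu$ on the run, take that value and the $2e$ points obtained by changing one coordinate by $\pm2\eta$. Call the resulting set $\Sigma_\nu$. Adjoin variables $z_1,\dots,z_s$ and the inequalities

$$z_\nu\ge 2\langle a,H_\nu x\rangle-|a|^2\qquad(a\in\Sigma_\nu),\tag{2}$$

together with a large upper bound on each $z_\nu$. The new criterion is $\psi=\phi(x)-\delta\sum_\nu z_\nu$, with $\delta>0$.

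The right side of (2) equals $|H_\nu x|^2-|H_\nu x-a|^2$. So (2) can be tight only when $a$ is a point of $\Sigma_\nu$ nearest to $H_\nu x$. Lift $v_t$ to $\hat v_t$ by taking each $z_\nu$ as small as possible. For each $\nu$, the only new inequality tight there is the one with $a=H_\nu v_t$. Hence $\hat v_t$ is a nondegenerate vertex, and any point retaining this inequality satisfies

$$\|H_\nu x-H_\nu v_t\|_\infty\le\eta.\tag{3}$$

Let $(x,z)\in S_{k+s}(\hat v_t)$ retain exactly $r$ of the $s$ new tight inequalities. Then $x$ releases at most $k+r$ old ones.

Suppose $r\ge1$. As $\eta$ decreases to zero, the compact set of such $x$ allowed by (3) decreases to a set on which the guarding condition applies. There are finitely many choices of $t$ and of retained inequalities. We can therefore fix $\eta$ so that $\phi(x)$ falls short of $\phi(v_{t+1})$ by a fixed positive amount in all these cases. For small $\delta$ it follows that $\psi(x,z)<\psi(\hat v_{t+1})$.

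Suppose $r=0$. Then $x\in S_k(v_t)$, a finite union of polytopes on which $v_{t+1}$ is the only maximizer. Hence

$$\phi(x)\le\phi(v_{t+1})-\theta\|x-v_{t+1}\|$$

for some fixed $\theta>0$. The least feasible value of $\sum z_\nu$ is a Lipschitz function of $x$. So for small $\delta$ we have $\psi(x,z)\le\psi(\hat v_{t+1})$, with equality only at $\hat v_{t+1}$.

Since $\hat v_{t+1}\in S_{k+s}(\hat v_t)$, the lifted vertices form a $(k+s)$-run. ∎

The rest of this section proves Lemma 3. We need a polytope of Jeroslow's kind whose long path stays almost on an integer lattice, so that integral functionals take few values along it.

*The functionals.* Choose a prime $p$ with $d\le p\le2d$. For $1\le\nu\le s$ and $1\le i\le K$, let $A_{\nu i}\in\{1,\dots,p-1\}$ be the inverse of $K+\nu-i$ modulo $p$. By Cauchy's determinant formula, every square submatrix of $A$ is nonsingular modulo $p$, and hence over $\mathbf R$.

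The variables will be pairs $(x_i,y_i)$, $1\le i\le K$, which we call *digits*. Put

$$H_\nu(x,y)=\sum_iA_{\nu i}x_i.$$

*The polytope.* Put $L=3q+1$ and $N=5q+2$. Choose in turn

$$0<\rho<\min\Bigl(\frac1{4L},\frac1{K!\,p^K}\Bigr),\qquad w_i=\Bigl(\frac{4N}\rho\Bigr)^{i-1},\qquad W=3Nw_K,\qquad 0<\lambda<\frac1{(4K+2)pW}.$$

Each $x_i$ ranges over $[0,L]$, and we set $x_0=0$. The *breakpoints* of digit $i$ are the numbers

$$3m,\quad 3m+\lambda^i,\quad 3m+1-\lambda^i,\quad 3m+1\qquad(0\le m\le q),$$

together with the *links*

$$3m-1+(-1)^m\rho\,x_{i-1}\qquad(1\le m\le q).$$

Their order does not depend on $x_{i-1}$. They cut $[0,L]$ into $N+1$ intervals. Those of length $\lambda^i$ are called *short*, and the others have length at least $\frac12$. The two end intervals are short, and no interval next to a link is short.

Let $f_i(x)=-\sum_b\max(0,x_i-b)$, summed over the $N$ interior breakpoints $b$. This is the minimum of $N+1$ affine functions of $x$, its *pieces*. Each piece attains the minimum exactly when $x_i$ is in the corresponding interval. With $Y$ large, define $Q$ and $\phi$ by

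$$0\le x_i\le L,\qquad -Y\le y_i\le f_i(x),\qquad \phi=\sum_iw_i(2Nx_i+y_i).$$

There are $K(N+4)$ linear inequalities. Placing each $x_i$ at a breakpoint, with $y_i=f_i(x)$, gives a nondegenerate vertex with two tight inequalities in each digit.

Choose one interval for each digit, and replace $y_i$ in $\phi$ by the corresponding piece. The result is an affine function of $x$ which majorizes $\phi$ on $Q$. Since $w_{i+1}\rho=4Nw_i$, its coefficient of $x_i$ is

$$g_i=w_i(\pm2N-N_i),$$

where $N_i\le N$ counts the interior breakpoints below the interval chosen for digit $i$. The sign is minus exactly when $i<K$ and an odd number of links lie below the interval chosen for digit $i+1$. Thus $1\le|g_i|\le W$. We call the sign of $g_i$ the *forward direction* of digit $i$. It reverses whenever digit $i+1$ passes a link.

*The path.* A *sweep* of digit $\ell$ takes it from one end of $[0,L]$ to the other, one interval at a time. If $\ell>1$, then each time the digit has passed a link and reached the next breakpoint, it pauses while digit $\ell-1$ makes a sweep.

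Start with $x_K=0$, and place $x_{K-1},\dots,x_1$ successively at their forward ends. Let $v_0,\dots,v_T$ be the vertices met during one sweep of digit $K$. Clearly $T\ge q^K$.

Fix $t<T$, and let $\ell$ be the digit about to move. For this digit choose the interval it is about to cross. For every other digit choose an interval containing its position. Induction along the path gives:

1. Digit $\ell$ moves forward.
2. Each digit $i>\ell$ is at an integer breakpoint which is not a link, and the interval ahead of it is short.
3. Each digit $i<\ell$ is at an end of $[0,L]$. This is its forward end, except when $i=\ell-1$ and digit $\ell$ is on a link.

Indeed, passing a link reverses the direction of digit $\ell-1$ only. Digit $\ell$ then pauses before a short interval, and the ensuing sweep brings digit $\ell-1$ to its new forward end.

In particular, only $x_\ell$ can fail to be an integer, and it differs from an integer by $0$, $\pm\lambda^\ell$ or $\pm\rho L$. So each $H_\nu$ takes at most $(pKL+1)(4K+1)=O(d^3q)$ values on the path.

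*The path is a $1$-run.* Let $\Lambda$ be the length of the interval about to be crossed, and put $\gamma=|g_\ell|$. One tight inequality of digit $\ell$ is the piece for this interval. Call the other the *rear* inequality. Releasing only the rear inequality gives the edge from $v_t$ to $v_{t+1}$, along which $\phi$ gains $\gamma\Lambda$.

Consider a point $(x,y)\in Q$ which retains at least one inequality in every digit. Write $u=x-x(v_t)$ and $\sigma=2\lambda\Lambda$. Each $x_i$ stays in an interval adjacent to its breakpoint.

No digit $i\ne\ell$ has moved forward by more than $\sigma$. For $i>\ell$, the forward displacement is at most $\lambda^{\ell+1}\le\sigma$. For $i<\ell$ we have $|u_i|\le\lambda$, and forward motion is possible only when digit $\ell$ is on a link. In that case $\Lambda\ge\frac12$, so $\lambda\le\sigma$. It follows that $g_iu_i\le-|u_i|+2W\sigma$ for every $i\neq\ell$.

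Let $\xi$ be the signed forward displacement of digit $\ell$. An endpoint of its interval can shift only if that endpoint is a link, and then by at most $\rho\lambda\le\sigma$. Hence $\xi\le\Lambda+\sigma$, and $\xi\le\sigma$ if the rear inequality is retained. The majorant is exact at $v_t$, so

$$\phi(x,y)-\phi(v_t)\le\gamma\xi-\sum_{i\ne\ell}|u_i|+2KW\sigma.\tag{4}$$

Our choice of $\lambda$ gives

$$(2K+1)W\sigma<\Lambda/p.\tag{5}$$

Every other edge at $v_t$ retains the rear inequality. By (4) and (5), its gain is less than $\Lambda/p<\gamma\Lambda$. So the path is a $1$-run.

*The run is guarded.* Let $(x,y)\in Q$ release at most $r+1$ inequalities, and suppose that $r\ge1$ rows of $A$ annihilate $u$.

Suppose first that every digit retains an inequality. Any one of these rows gives $\xi\le|u_\ell|\le p\sum_{i\ne\ell}|u_i|$. By (4) and (5),

$$\phi(x,y)-\phi(v_t)\le(\gamma-1/p)(\Lambda+\sigma)+2KW\sigma<\gamma\Lambda.$$

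Suppose instead that some digit releases both of its inequalities. Then the set $I$ of digits releasing anything has at most $r$ members. A digit outside $I$ stays at its breakpoint. So $u_i=0$ for $i\notin I$, with one possible exception: if $\ell\notin I$ and digit $\ell$ is on a link, then $u_\ell=\pm\rho u_{\ell-1}$.

Take $|I|$ of the $r$ equations and solve them for $u_I$. Their matrix is integral and nonsingular, so Cramer's rule gives

$$\|u_I\|_\infty\le K!\,p^K\rho\,\|u_I\|_\infty.$$

By the choice of $\rho$, this forces $u=0$. Hence $\phi(x,y)\le\phi(v_t)<\phi(v_{t+1})$.

This proves Lemma 3, and with it Theorem 1.

## 2. A construction with few facets

Theorem 1 uses on the order of $d^4$ facets before its bound becomes exponential. We now reduce this to $O(d)$, and treat $J_k$ at the same time.

**Theorem 4.** *There are absolute constants $c,C>0$ with the following properties.*

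(a) *For every $d\ge C$ there are a simple $d$-polytope with at most $Cd$ facets, a criterion and a starting vertex such that, for every $1\le k\le cd$, each of $J_k$ and $F_k$ takes at least $2^{cd}$ steps. No tie occurs in these steps.*

(b) *If $0<\varepsilon<1$, $d\ge C/\varepsilon$ and $1\le k\le(1-\varepsilon)d$, then $G_k(d,C^{1/\varepsilon}d)\ge2^{c\varepsilon d}$.*

A polytope with $n$ facets has at most $2^n$ vertices. For fixed $\varepsilon$, both bounds are therefore best possible up to the constant in the exponent.

We shall construct a monotone path on a deformed cube whose vertices carry an error-correcting record of the time. We then cut off the short cuts. The record uses the recursion of Spielman [14], in the following form.

**Lemma 5.** *There is a constant $0<\alpha<1$ such that, for every power of two $M$, some circuit with $M$ inputs and $3M$ parity gates of bounded fan-in has the following property. If at most $\alpha M$ of its nodes are unknown, all inputs can be recovered by repeating this operation: when a gate and all but one of its arguments are known, the remaining argument becomes known.*

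**Proof.** We use the standard expansion property of random regular bipartite graphs [13, 14]. For some $\alpha>0$ and every power of two $M\ge1/\alpha$, there is a bipartite graph of bounded degree, with $M$ left and $M/2$ right vertices, such that the following holds. For every set $U$ of at most $\alpha M$ left vertices, at least $2|U|$ right vertices have exactly one neighbour in $U$. (Left degree $8$ and expansion factor $5$ suffice.) Regard the right vertices as parity gates, called *checks* of the left vertices.

If $\alpha M<1$, any circuit will do. Otherwise, form the $M/2$ checks of the inputs and feed them to the circuit for $M/2$. Then form $M$ checks of the $2M$ nodes of this inner circuit.

To decode, use the last $M$ checks as long as possible. If a set $U$ of inner nodes remains unknown, then at least $2|U|$ of these checks are unknown, so $|U|\le\alpha M/2$. By induction we recover the first $M/2$ checks. Expansion then recovers the inputs one at a time. ∎

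*The record.* Let $K$ be large, and let $\Gamma(\tau)\in\{0,1\}^K$ be the reflected Gray code word of $\tau$ modulo $2^K$. A circuit with $O(K)$ gates of bounded fan-in computes

$$\Gamma(\tau-1),\ \Gamma(\tau),\ \Gamma(\tau+1),\ \Gamma(\tau+2)$$

from $\Gamma(\tau)$, by converting to binary, adding and converting back. Copy these $4K$ bits, with repetitions, to $M$ *message nodes*, where $M$ is a power of two and $4K\le M<8K$. Attach the circuit of Lemma 5 to the message nodes.

Number the $m=O(K)$ nodes so that every gate follows its arguments. Let $E(\tau)\in\{0,1\}^m$ list their values. Fix an odd integer $\kappa$ with $\alpha K/5\le\kappa\le\alpha K/2$. By adding dummy gates, arrange that $2m+1=h\kappa$ for an integer $h=O(1)$.

*A cycle of bit strings.* There are $K$ *counter bits* and four *banks*, indexed modulo $4$. Each bank has $m$ *cells*, and each cell consists of two bits called *rails*. An empty cell has both rails zero. A cell holding the value $0$ or $1$ has just the corresponding rail equal to one. Altogether there are $D=K+8m$ bits.

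At the beginning of *phase $\tau$*, the counter is $\Gamma(\tau)$. Bank $\sigma$ holds $E(\sigma)$ for $\sigma=\tau-3,\tau-2,\tau-1$, and bank $\tau$ is empty. The phase consists of $2m+1$ *moves*, each changing one bit:

1. Empty bank $\tau-3$, from cell $m$ down to cell $1$.
2. Fill bank $\tau$ with $E(\tau)$, from cell $1$ up to cell $m$.
3. Change the counter to $\Gamma(\tau+1)$.

This defines a cyclic sequence of strings $\beta_t$. In every string, the occupied cells of a bank form an initial segment. Two adjacent nonempty banks always hold parts of consecutive records.

An *implication* states that given values of certain bits force a given value of another bit. It is *valid* if it holds in every string of the cycle.

Suppose that some bits of $\beta_t$ are erased. The *window* is the maximal interval $[t-a,t+b]$ such that all moves between $\beta_{t-a}$ and $\beta_{t+b}$ change erased bits.

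**Lemma 6.** *There is a family of $O(K)$ valid implications, each involving $O(1)$ bits, with the following property. Erase at most $2\kappa$ rails, and any number of counter bits, from any $\beta_t$. Then the window has at most $2\kappa+1$ moves, and these change distinct bits. Every other bit of $\beta_t$ can be recovered by repeated use of the implications.*

**Proof.** Let the counter of $\beta_t$ be $\Gamma(\tau)$. The *stretch* of $\tau$ is the sequence of moves

$$\text{fill }\tau-1,\quad\text{counter},\quad\text{empty }\tau-3,\quad\text{fill }\tau,\quad\text{counter},\quad\text{empty }\tau-2.$$

It contains one move in each of the $4m$ cells, and it changes two different counter bits. At least $m>2\kappa$ rail moves of the stretch lie on each side of $\beta_t$. So the window is bounded on both sides by moves of the stretch whose bits are not erased. The two counter moves are separated by $2m$ rail moves, so the window contains at most one of them. This proves the first assertion.

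Call the rail changed by the stretch the *used* rail of its cell, and the other rail *unused*. We recover the bits in three stages.

*Message cells.* Banks $\tau-1$ and $\tau-2$ are full in $\beta_t$. In any string, an occupied gate cell has occupied argument cells with consistent values. Each operation of Lemma 5 is therefore given by valid implications. At most $2\kappa\le\alpha M$ cells have an erased rail, so we recover both rails of every message cell in these two banks.

*Unused rails.* Each input cell of the four banks has a counterpart among these message cells, in the same bank or an adjacent one. Since adjacent nonempty banks hold consecutive records, the counterpart implies that the unused rail of the input cell is zero. If the unused rails of a gate's arguments are zero, so is the unused rail of the gate, whether or not its cell is occupied. Thus we recover all unused rails.

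*The remaining bits.* Include among the premises one occupied message cell from each of banks $\tau-1$ and $\tau-2$. Any string satisfying these premises lies within the stretch of some $\tau'\equiv\tau\pmod4$. All these stretches treat the cells in the same order.

For a counter bit, include also the three message cells of bank $\tau-1$ giving its values in $\Gamma(\tau-1)$, $\Gamma(\tau)$ and $\Gamma(\tau+1)$. If the three values agree, they imply the value of the counter bit. Otherwise they identify the counter move of the stretch that changes it, and the bit tells whether that move has been made. Likewise, when the unused rail of a cell is zero, the used rail tells whether the move in that cell has been made.

For two consecutive moves of the stretch we therefore have valid implications of bounded size. If the later move has been made, so has the earlier. If the earlier has not been made, neither has the later. Starting from the two moves that bound the window, these recover the bits of all moves outside it.

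Each implication used involves a bounded set of bits. That set depends only on $\tau$ modulo $4$ and on one of $O(K)$ gates, cells, counter bits or pairs of consecutive moves. Take all valid implications on these $O(K)$ sets. ∎

*The cube.* Use a coordinate $z_j\in[0,1]$ for each rail. For the counter use coordinates $x_1,\dots,x_K$, with $x_0=0$ and

$$\tfrac13x_{i-1}+l_i(z)\le x_i\le1-\tfrac13x_{i-1}-l_i(z),\qquad\phi=x_K+l_0(z).$$

Here $l_0,l_1,l_2$ are small linear forms, and $l_i=0$ for $i>2$. This is a small perturbation of the product of a Klee–Minty cube and a unit cube. It is therefore a combinatorial cube, with one facet for each value of each bit. The slacks of two opposite facets have a sum between $\frac14$ and $2$.

Let $\tau_1,\tau_2$ be the two lowest binary digits of $\tau$. At a vertex with counter $\Gamma(\tau)$, substitution gives

$$\phi=\mu(\tau)+l_0(z)+(-1)^{\tau_1}3^{1-K}l_1(z)+(-1)^{\tau_2}3^{2-K}l_2(z),$$

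where $\mu(0)<\dots<\mu(2^K-1)$ are the Klee–Minty values [12]. Choose the forms so that a rail of bank $i$ has coefficient $\zeta(\Delta-\frac12)$, where $\Delta$ counts the places among the lowest two in which $\tau$ and $i-1$ differ. This is possible because $\Delta$ is affine in $(-1)^{\tau_1}$ and $(-1)^{\tau_2}$. Take $\zeta>0$ so small that a larger $\tau$ always gives a larger $\phi$.

In phase $\tau$, the rails of the bank being emptied have negative coefficients, and all other rails have positive coefficients. Let $v_t$ be the vertex corresponding to $\beta_t$. Then $\phi(v_t)$ increases with $t$, until the counter returns to zero.

Moreover, on the face spanned by at most $m$ consecutive moves of this increasing path, the last vertex is the only maximizer. Its counter is the largest in the face. Each rail changed by these moves has the value favoured in the last vertex's phase, because the rail moves at the end of the preceding phase filled a bank whose coefficients remain positive.

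*The cuts.* For each implication of Lemma 6, let $s_1,\dots,s_j$ be the slacks of the facets named by its premises, and $s_0$ the slack of the facet named by its conclusion. Add the inequality

$$s_0\le\eta+8(s_1+\dots+s_j),\tag{6}$$

where $\eta>0$. At any $v_t$, either $s_0=0$ or some premise has slack at least $\frac14$. So (6) is strict there. The resulting polytope $Q$ has $O(K)$ inequalities, and every $v_t$ is a nondegenerate vertex of it.

Let $v_t$ belong to one of the phases $1,\dots,2^K-2$, and erase bits as in Lemma 6. Consider the points of $Q$ which retain the facets of all unerased bits. By (6), every recovered bit has slack $O(\eta)$ at these points, for fixed $K$. As $\eta\to0$ they approach the face of the cube spanned by the window, whose best vertex is $v_{t+b}$.

There are finitely many cases, so we can fix $\eta$ such that all these points satisfy

$$\phi<\phi(v_{t+b+1}).\tag{7}$$

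By erasing a single bit, we see that for small $\eta$ the only cube neighbours of $v_t$ lying in $Q$ are $v_{t-1}$ and $v_{t+1}$.

**Proof of Theorem 4(a).** Let $k\le2\kappa$. Given a point of $S_k(v_t)$, erase the bits whose facets it releases. Then $b\le k$.

If $b<k$, the point is worse than $v_{t+k}$ by (7). If $b=k$, it lies in the cube face spanned by the next $k$ moves, where $v_{t+k}$ is the only maximizer. Thus $F_k$ moves from $v_t$ to $v_{t+k}$. Starting at phase $1$, we obtain a $k$-run of length at least

$$(2^K-2)(2m+1)/k\ge2^K.$$

Every sequence of at most $k$ pivots from $v_t$ ends in $S_k(v_t)$, so the best such sequence ends at $v_{t+k}$. The vertices $v_t$ and $v_{t+k}$ differ in exactly $k$ facets. Each pivot of a best sequence must therefore bring in one of the $k$ new facets of $v_{t+k}$. In particular, the first pivot leads to a cube neighbour of $v_t$ lying in $Q$. It cannot lead to $v_{t-1}$, since the preceding move and the next $k$ moves change distinct bits. So $J_k$ moves to $v_{t+1}$.

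These conclusions survive the perturbation to a simple polytope and the product used in (1). Since $D=O(K)$ and $\kappa=\Omega(K)$, we may choose $K=\Omega(d)$ with $D\le d$ and supply the remaining dimensions by that product. ∎

**Proof of Theorem 4(b).** Choose $K=\Omega(\varepsilon d)$ with $D\le\varepsilon d$. If $k\le\kappa$, the preceding proof and (1) suffice. Otherwise put $s=k-\kappa$. We shall guard the $\kappa$-run which starts at phase $1$.

Each phase has $h\kappa$ moves, of which the counter move is the last. So the move immediately following a vertex of this run takes place in one of at most $4h$ fixed cells. Let $Z$ be the set of rails of these cells.

Form sets $B_1,\dots,B_s$, each by drawing $e$ rails independently and uniformly. The probability that some $\kappa$ of these sets all miss some $\kappa$ rails is at most

$$2^{s+8m}\Bigl(1-\frac\kappa{8m}\Bigr)^{e\kappa}\le2^{2d}\exp\Bigl(-\frac{e\kappa}{4h}\Bigr).$$

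This is less than one for some $e=O(1/\varepsilon)$. Fix sets for which the event does not occur. Let $H_\nu$ be the projection onto the rails in $Z\cup B_\nu$. It has at most $8h+e$ coordinates and takes at most $2^{8h+e}$ values on the run.

Let $v_t$ be a vertex of the run other than the last. Suppose that a point of $Q$ releases at most $\kappa+r$ of its facets and agrees with it under $r\ge1$ of the projections. Erase the bits released. If $r\le\kappa$, at most $2\kappa$ bits are erased. If $r>\kappa$, the choice of the sets $B_\nu$ leaves fewer than $\kappa$ rails erased. In either case (7) applies.

No rail of $Z$ is erased, so $b=0$. The point therefore has $\phi<\phi(v_{t+1})\le\phi(v_{t+\kappa})$, and the run is guarded.

Lemma 2 now gives a $k$-run of length at least $2^K$, with $2^{O(1/\varepsilon)}d$ inequalities, in dimension $D+k-\kappa\le d$. Repeated use of (1) completes the proof. ∎

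## 3. Concluding comments

For fixed $d$, Theorem 1 and the upper bound theorem place the exponent of $n$ in $G_k(d,n)$ between $\lfloor(d-k+1)/2\rfloor$ and $\min(d-k,\lfloor d/2\rfloor)$. These agree for $k=1$, for $k=d-1$, and for $k=2$ when $d$ is odd. In general they differ by a factor of at most two, and we have not closed this gap. The loss arises in Lemma 3, where the two tight inequalities of a digit carry the same information.

Jeroslow also asked about algorithms which combine what they learn in several regions of the polytope. Merely taking the best point of all regions searched so far does not help on our runs, since that point is again the next vertex of the run. An algorithm which reasons about the inequalities it has seen is not covered by our proofs. Nor is a local rule which deliberately accepts a small gain in order to reach one of the cuts (6). Whether every rule that sees only a bounded neighbourhood of the current vertex, with all its coordinates, must take exponentially many steps is a question we leave open.
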